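# The degree of copositive certificates of non-negativity without strong positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A copositive certificate proves that a polynomial is non-negative on a set by expressing it through the defining inequalities and one polynomial that is non-negative on an orthant. Kuryatnikova, Vera and Zuluaga showed that strongly positive polynomials have such certificates with a degree independent of the number of variables $n$. We determine what happens when strong positivity is weakened to having a positive infimum.

Fix bounds $d_1,\dots,d_m$ on the degrees of the constraints, and let $r$ bound the degree of the polynomial to be certified. For large $n$, the worst-case degree of a certificate is $\Theta(r)$ if $\sum_j(d_j-1)\le 2$. It is $\Theta(r\,n^{k-1})$ if $k\ge3$ constraints are quadratic and the others are linear. In all remaining cases it is $r\,2^{\Theta(n)}$. For $r=1$, the lower bounds that grow with $n$ are attained on compact sets with non-empty interior. The proof establishes the same trichotomy for Hölder error bounds on polytopes. In particular, for each fixed $k\ge3$, the worst Łojasiewicz exponent of $k$ quadratic inequalities is $\Theta(n^{k-1})$.

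**Keywords:** Copositive polynomials; Degree lower bounds; Error bounds; Quadratic constraints; Polynomial optimization.

## 1 Introduction

The degree of a certificate of non-negativity determines the size of the convex problem that searches for it. Certificates whose degree can be fixed in advance are therefore of particular interest.

Let $e$ be the all-ones vector, and consider a non-empty set
$$S=\{x\in\mathbb R^n_+ : h_1(x)\ge0,\dots,h_m(x)\ge0\}. \tag{1}$$
A polynomial is *copositive* if it takes no negative value on the non-negative orthant. A *copositive certificate* for $p$ on $S$ is an identity
$$(1+e^\top x)^\kappa\,p(x)=F(x,h_1(x),\dots,h_m(x)),\qquad \kappa\in\mathbb N,\quad F(x,u)\text{ copositive}. \tag{2}$$
Its *degree* is $\deg F$.

Kuryatnikova, Vera and Zuluaga [13, Thm. 1] obtain certificates of degree $2\max\{\deg h_1,\dots,\deg h_m,\lceil \deg p/2\rceil\}$ for every *strongly positive* $p$. This means that $p>0$ on $S$, and that the leading form of $p$ is positive at each non-zero $x\ge0$ where the leading forms of all $h_j$ are non-negative. The condition is generic, but it depends on the description of $S$ and can fail even for compact $S$.

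In optimization one has to certify $p-\lambda$ for $\lambda<\inf_Sp$, so the natural hypothesis is a positive infimum. We ask how much of the dimension-free bound survives under this hypothesis alone.

Fix positive integers $\mathbf d=(d_1,\dots,d_m)$. Let $D_{\mathbf d}(n,r)$ be the least $D$ with the following property: on every non-empty set (1) with $\deg h_j\le d_j$, every $p$ with $\deg p\le r$ and $\inf_Sp>0$ has a certificate of degree at most $D$.

**Theorem 1.** *The following hold for all $r\ge1$ and all sufficiently large $n$. The threshold for $n$ and the implied constants depend only on $\mathbf d$.*

1. *If $\sum_j(d_j-1)\le2$, then $r/3\le D_{\mathbf d}(n,r)\le13r+18$.*
2. *If $k\ge3$ of the $d_j$ equal $2$ and the others equal $1$, then $D_{\mathbf d}(n,r)=\Theta(r\,n^{k-1})$.*
3. *In all other cases, $D_{\mathbf d}(n,r)=r\,2^{\Theta(n)}$.*

*The upper bounds hold with $\kappa=0$, and the lower bounds allow any $\kappa$.*

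### 1.1 Certificates of non-negativity and error bounds

Certificates on unbounded sets usually rely on a condition at infinity [13, 21] or on a perturbation of $p$ [18]. A later version of [13] shows that strong positivity cannot be dropped if $\kappa$ is required to equal $\deg F-\deg p$ [14, Example 1]. We leave $\kappa$ free. The recent degree bounds in [8, 22] concern tractable certificates on compact sets, a different question from ours. Exponential lower bounds for Positivstellensatz proofs are known from repeated squaring [6], using about $n$ quadratic constraints.

Our proofs pass through error bounds. These estimate the distance to the solution set of a system by the $\Lambda$-th root of the constraint violation. Dimension-free exponents are known for:

- linear systems [9];
- a fixed number of convex quadratic inequalities [24];
- one quadratic constraint on a polytope [17];
- the trust region subproblem [11].

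For general systems the bounds in [2, 16] are exponential in $n$. Sharper bounds, still exponential, are due to Gwoździewicz [7] and Kollár [12] for isolated solutions.

Systems of $k$ quadrics are known to have complexity $n^{O(k)}$ in several senses [5]. The order $n^{k-1}$ appears in their Betti numbers [15] and in the algebraic degree of the associated optimization problems [20]. Three quadrics can have order $n^2$ connected components [4]. Such counts do not say how degenerate a single real solution can be. We are not aware of an earlier lower bound on the exponent that grows with $n$ for a fixed number of quadrics.

### 1.2 Contribution

**Lower bounds with few constraints.** Our main construction (Theorem 3) gives $k\ge3$ quadratic inequalities in $O(N)$ variables with an isolated solution. A smooth curve through this solution violates them only to order $N^{k-1}$. We first design the Lagrangian dual function and then realize it by a matrix pencil of linear size. The idea of working near a multiple of a sphere was suggested by the plane curves in [4], and the realization uses the lattice factorization of filter banks [23]. We also show that one cubic and one quadratic inequality already force exponential order.

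**Matching upper bounds.** Proposition 4 is an error bound of Kollár's type that does not require isolated solutions. It counts critical points after a generic perturbation, as in [10, 12, 20]. The additional step, which handles arbitrary solution sets, is to truncate a Puiseux series before counting. Truncation also gives dimension-free exponents for two quadrics and for one cubic (Proposition 3).

**Applications to polynomial optimization.** At the degrees in Theorem 1, the copositive bound is exact for every feasible problem of the given format. With three or more quadratic constraints, the bound at a constant fraction of that degree can be $-\infty$, even for a linear objective on a compact set (Corollary 1).

Section 2 introduces the tools. Section 3 relates certificates to error bounds. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats optimization.

## 2 Preliminaries

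We write $w(x)=1+e^\top x$, $\hat z=(1,z)$ and $d=\max_jd_j$. Norms are Euclidean unless indicated. Within proofs, the positive constants $c,C$ and the $O$-notation along curves may depend on all the data.

**Definition 1.** Let $P\subset\mathbb R^n$ be a polytope, let $f=\max\{f_1,\dots,f_m\}$ with $f_j$ polynomials, and assume that $Z=\{z\in P:f(z)\le0\}$ is non-empty. The system has *exponent $\Lambda$ on $P$* if, for some $C$,
$$\operatorname{dist}(z,Z)^\Lambda\le C\max\{f(z),0\}\qquad\text{for all }z\in P.$$
We denote by $\Lambda_{\mathbf d}(n)$ the least positive integer that is an exponent for all such $P$ and all such systems with $\deg f_j\le d_j$.

**Theorem 2.** *In the three cases of Theorem 1 we have, respectively, $\Lambda_{\mathbf d}(n)\le6$, $\Lambda_{\mathbf d}(n)=\Theta(n^{k-1})$ and $\Lambda_{\mathbf d}(n)=2^{\Theta(n)}$.*

The lower bounds in both theorems come from the following objects.

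**Definition 2.** Let $L>0$. A system $f_1\le0,\dots,f_m\le0$ is *$L$-flat* if it has an isolated solution $z^*$ and there is an analytic curve $z(\tau)$ with $z(0)=z^*$, $z'(0)\ne0$ and $|f_j(z(\tau))|=O(\tau^L)$ for all $j$.

An $L$-flat system has no exponent below $L$ on a small cube centered at $z^*$. It remains $L$-flat if we introduce new variables $y$ and add $\|y\|^2$ to every $f_j$.

### 2.1 Truncation of curves

A *curve* will now mean a bounded semialgebraic map $z:(0,\tau_0)\to\mathbb R^n$, and statements about curves refer to all small $\tau>0$. We use semialgebraic choice and the convergent Puiseux expansion $z(\tau)=\sum_{\alpha\ge0}z_\alpha\tau^\alpha$, whose exponents have a common denominator [see 3]. For $\theta\ge0$, let $z^{[\theta]}$ be the sum of the terms with $\alpha\le\theta$. Then $z-z^{[\theta]}=o(\tau^\theta)$.

**Lemma 1.** *Let $z$ be a curve.*

1. *If $z$ lies in a polytope, then so does $z^{[\theta]}$. If $\ell$ is affine and $\ell(z)=o(\tau^\theta)$, then $\ell(z^{[\theta]})=0$.*
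2. *If $B$ is bilinear and $B(\hat z(\tau),\hat z(\lambda\tau))=o(\tau^2)$ for every $\lambda\in(0,1)$, then $B(\hat z^{[1]},\hat z^{[1]})=0$.*

*Proof.* Truncation commutes with affine maps. A truncated scalar series is either zero or has the same leading term as the original. This gives the first statement.

For the second, let $\gamma\le2$. The coefficient of $\tau^\gamma$ is the finite sum $\sum_{\alpha+\beta=\gamma}\lambda^\beta B(\hat z_\alpha,\hat z_\beta)$. It vanishes for all $\lambda\in(0,1)$, so $B(\hat z_\alpha,\hat z_\beta)=0$ whenever $\alpha+\beta\le2$. ∎

**Lemma 2.** *If a system as in Definition 1 does not have exponent $\Lambda$, then there are a rational $L>\Lambda$ and a curve $z_0$ in $P$ with $\operatorname{dist}(z_0(\tau),Z)=\tau$ and $f(z_0(\tau))=O(\tau^L)$.*

*Proof.* We have $Z\neq P$, so $\{z\in P:\operatorname{dist}(z,Z)=\tau\}$ is non-empty and compact for small $\tau$. Choose a minimizer $z_0(\tau)$ of $f$ on this set semialgebraically. Then $f(z_0(\tau))\sim c\tau^L$ for some rational $L$. If $L\le\Lambda$, the error bound holds near $Z$, and hence on $P$ by compactness. ∎

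## 3 Copositive certificates from error bounds, and conversely

The upper bound uses a squared penalty for the equations $u_j=h_j(x)$, as in [13], with a polynomial weight.

**Proposition 1.** *Let $S$ be as in (1) with $\deg h_j\le d_j$, and assume $\Lambda=\Lambda_{\mathbf d}(n)$ is finite. If $\deg p\le r$ and $\inf_Sp>0$, then $p$ has a certificate with $\kappa=0$ of degree at most $2(r+1)\Lambda+r+2d$.*

*Proof.* Let $P=\{z\ge0:e^\top z\le1\}$. The map $z=x/w(x)$ identifies $\mathbb R^n_+$ with the part of $P$ where $e^\top z<1$, and $1-e^\top z=1/w(x)$. With $\eta=\inf_Sp$, define polynomials in $z$ by
$$f_j(z)=-\frac{h_j(x)}{w(x)^{d_j}},\qquad g(z)=\frac{\eta-p(x)}{w(x)^{r+1}}.$$
The polynomial $g$ vanishes when $e^\top z=1$. All other points of $Z$ correspond to points of $S$. Thus $Z\ne\emptyset$ and $g\le0$ on $Z$.

Let $x\ge0$ with $p(x)<0$. Then $g(z)\ge\eta\, w(x)^{-r-1}$. Since $g$ is Lipschitz on $P$, we get $\operatorname{dist}(z,Z)\ge c\,w(x)^{-r-1}$. The error bound now gives an index $j$ with
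$$-h_j(x)\ge c'\,w(x)^{-(r+1)\Lambda}.$$
The same lower bound holds for $u_j-h_j(x)$ whenever $u\ge0$. As $|p|\le Cw^r$ on $\mathbb R^n_+$, the polynomial
$$F(x,u)=p(x)+\mu\,w(x)^{2(r+1)\Lambda+r}\sum_{j=1}^m\big(u_j-h_j(x)\big)^2$$
is copositive for large $\mu$. Clearly $F(x,h(x))=p(x)$. ∎

The next lemma applies to certificates of any shape.

**Lemma 3.** *Let $L>0$. Suppose that along a sequence in $\mathbb R^n_+$ we have $w(x)\to\infty$, $p(x)\le-1$ and $\|h(x)\|=O(w(x)^{-L})$. Then every certificate (2) has degree at least $L+1$.*

*Proof.* Along the sequence, $F(x,0)\ge0$ and $F(x,h(x))\le-1$. Therefore
$$1\le F(x,0)-F(x,h(x))\le C\,\|h(x)\|\,w(x)^{\deg F-1}=O\big(w(x)^{\deg F-1-L}\big).\qquad∎$$

**Proposition 2.** *Let $L>4$, and suppose there is an $L$-flat system in $n$ variables with $\deg f_j\le d_j$, where $2\le d_j\le4$. Then there are sets of the form (1) in $\mathbb R^{n+1}_+$, with $\deg h_j\le d_j$, as follows.*

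1. *A compact set with non-empty interior, contained in the unit simplex, on which no polynomial $M-\sum_{i=1}^{n+1}x_i$ with $M\in\mathbb R$ has a certificate of degree below $L-3$.*
2. *A non-empty set on which, for each $r\ge2$, some polynomial of degree $r$ is identically $1$ but has no certificate of degree at most $(r-1)L$.*

*Proof.* Choose affine coordinates such that $z^*=0$, the vector $z'(0)$ has positive entries, and $0$ is the only solution in the unit simplex. The curve $z(\tau)$ lies in this simplex for small $\tau>0$. We write the variables of $\mathbb R^{n+1}$ as $(x,y)$ and keep $w=w(x)$.

For the first set, put $z=(1,x_2,\dots,x_n)/w$. This identifies $\mathbb R^n_+$ with the part of the simplex where $z_1>0$. The functions $g_j(x)=-w^{d_j}f_j(z)$ are polynomials of degree at most $d_j$, and at every $x\ge0$ one of them is negative. Define
$$h_j(x,y)=g_j(x)+C\,y\,(1-y-e^\top x).$$
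Every feasible point satisfies $e^\top x+y<1$. For large $C$ all $h_j$ are positive at $(0,1/2)$, so the feasible set has non-empty interior.

Take $y=0$ and the points $x$ corresponding to $z(\tau)$. Then $w=1/z_1(\tau)$ has order $1/\tau$, and $h_j=O(w^{4-L})$. Also $M-e^\top x\to-\infty$. Lemma 3 gives the claim.

For the second set, put $z=x/w$ and $h_j(x,y)=-w^{d_j}f_j(z)$. Then $S=\{0\}\times\mathbb R_+$, and $p=1-x_1y^{r-1}$ equals $1$ on $S$. Take the points $x$ corresponding to $z(\tau)$ and $y=(2/x_1)^{1/(r-1)}$. There $x$ is bounded, $p=-1$ and $h_j=O(\tau^L)=O(y^{-(r-1)L})$. Apply Lemma 3 again. ∎

## 4 Upper bounds on the exponent

Linear constraints can be moved into the polytope. Indeed, let $P'$ be the part of $P$ where they hold, and let $z\in P$ have violation $\varepsilon=\max\{f(z),0\}$. Hoffman's bound [9] gives $z'\in P'$ with $\|z-z'\|\le C\varepsilon$. The violation at $z'$ is then $O(\varepsilon)$. So an exponent $\Lambda\ge1$ of the remaining constraints on $P'$ is an exponent of the whole system on $P$.

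### 4.1 Dimension-free exponents

The first statement below is due to Luo and Sturm [17]. We include its short proof because the second builds on it. The argument for the third is an approximate version of the convexity of the set of second-order points of a cubic [1].

**Proposition 3.** *On any polytope on which they are feasible:*

1. *one quadratic inequality has exponent $2$;*
2. *two quadratic inequalities have exponent $5$;*
3. *one cubic inequality has exponent $6$.*

*Proof.* Suppose the statement fails, and take $z_0$ and $L$ from Lemma 2. Choose semialgebraically a minimizer $z(\tau)$ of
$$f(z)+\mu\tau^{L-2}\|z-z_0(\tau)\|^2\quad\text{over}\quad\{z\in P:\|z-z_0(\tau)\|\le\tau/2\}.$$
We have $f>0$ on this set. Comparison with $z_0(\tau)$ shows that, for a large constant $\mu$, the ball constraint is inactive and
$$0<f(z(\tau))=O(\tau^L),\qquad\operatorname{dist}(z(\tau),Z)\ge\tau/2. \tag{3}$$

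The curve $z$ lies in the relative interior of a fixed face $P'$ of $P$. From now on we work in orthonormal coordinates on the affine hull of $P'$. First-order optimality gives convex weights $\omega_j(\tau)$, supported on the active indices and chosen semialgebraically, with
$$\sum_j\omega_j(\tau)\nabla f_j(z(\tau))=O(\tau^{L-1}). \tag{4}$$
In each case we contradict (3) by finding a point of $Z$ within distance $o(\tau)$ of $z(\tau)$.

*One quadric, $L>2$.* Write $f(z)=\hat z^\top A\hat z$ with $A$ symmetric. By (3) and (4), $A\hat z=O(\tau^{L-1})=o(\tau)$. Lemma 1 gives $A\hat z^{[1]}=0$, so $z^{[1]}\in Z$.

*Two quadrics, $L>5$.* Write $f_j(z)=\hat z^\top A_j\hat z$, $\omega=\omega_1$ and $A(\tau)=\omega(\tau)A_1+(1-\omega(\tau))A_2$. By (3) and (4), $A(\tau)\hat z(\tau)=o(\tau^4)$. Let $\omega_*$ and $A_*$ be the limits as $\tau\to0$.

Suppose first that $\omega-\omega_*$ has leading exponent $a\le2$. For $\lambda\in(0,1)$, symmetry gives
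$$\big(\omega(\tau)-\omega(\lambda\tau)\big)\,\hat z(\lambda\tau)^\top(A_1-A_2)\hat z(\tau)=o(\tau^4).$$
The scalar factor has exact order $\tau^a$. Hence $\hat z(\lambda\tau)^\top(A_1-A_2)\hat z(\tau)=o(\tau^2)$. The same estimate holds with $A(\tau)$ in place of $A_1-A_2$, and therefore with $A_1$ and with $A_2$. Lemma 1 gives $z^{[1]}\in Z$.

Otherwise $\omega-\omega_*=o(\tau^2)$, so $A_*\hat z=o(\tau^2)$. Then $z^{[2]}$ lies in the polytope $P''=\{z\in P':A_*\hat z=0\}$, on which $\omega_*f_1+(1-\omega_*)f_2=0$. By (3), $0<f(z^{[2]})=o(\tau^2)$. After exchanging the indices if necessary, $f_1(z^{[2]})>0$. Then $\omega_*<1$, so every zero of $f_1$ in $P''$ belongs to $Z$.

The inequality $f_1\le0$ holds at the limit of the curve, which is in $P''$. By the first statement, it also holds at a point of $P''$ within distance $o(\tau)$ of $z^{[2]}$. The segment from $z^{[2]}$ to that point contains a zero of $f_1$, as required.

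*One cubic, $L>6$.* Write $f(z)=\Gamma(\hat z,\hat z,\hat z)$ with $\Gamma$ symmetric and trilinear. By (3) and (4), $\Gamma(\hat z,\hat z,\cdot)=O(\tau^{L-1})$. Fix $\lambda\in(0,1)$, and put $y=z(\lambda\tau)$, $v=y-z$ and $H=\nabla^2f(z)$. Then
$$\tfrac16\,v^\top Hv=\Gamma(\hat z,\hat y,\hat y)-2\Gamma(\hat z,\hat z,\hat y)+\Gamma(\hat z,\hat z,\hat z)=O(\tau^{L-1}).$$
By second-order optimality, the bounded matrix $H'=H+2\mu\tau^{L-2}I$ is positive semidefinite. Thus $\|H'v\|^2\le Cv^\top H'v=O(\tau^{L-2})$, which gives $Hv=o(\tau^2)$.

It follows that the linear form $\Gamma(\hat z,\hat y-\hat z,\cdot)$ is $o(\tau^2)$ on bounded vectors with first entry zero. It is also $o(\tau^2)$ at $\hat z$. Hence $\Gamma(\hat z,\hat y,\cdot)=o(\tau^2)$. Lemma 1 gives $\Gamma(\hat z^{[1]},\hat z^{[1]},\cdot)=0$, so $z^{[1]}\in Z$. ∎

### 4.2 A general bound

We use the bihomogeneous Bézout theorem [19]. It states that $n_1+n_2$ equations on $\mathbb C^{n_1}\times\mathbb C^{n_2}$, of bidegrees at most $(\alpha_i,\beta_i)$, have no more isolated solutions than the coefficient of $X^{n_1}Y^{n_2}$ in $\prod_i(\alpha_iX+\beta_iY)$.

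**Proposition 4.** *On any polytope in $\mathbb R^n$ on which it is feasible, a system of $k$ inequalities of degree at most $d$, where $d\ge2$, has exponent*
$$\Delta=\max_{1\le j\le\min\{k,n\}}d^{\,j}(d-1)^{n-j}\binom{n-1}{j-1}.$$
*In particular, $\Delta\le d(2d-1)^{n-1}$, and $\Delta\le2^kn^{k-1}$ if $d=2$.*

*Proof.* Suppose not, and take $z_0$ and $L>\Delta$ from Lemma 2. The polytope
$$Q=\Big\{z\in P:\|z-z_0^{[1]}(\tau)\|_\infty\le\frac{\tau}{2\sqrt n}\Big\}$$
contains $z_0(\tau)$ and misses $Z$. Write $\tau=u^q$, where $q$ is a common denominator of the exponents of $z_0$. Because of the truncation, $Q=\{z:Az\le b(u)\}$ with $A$ constant and $b$ a polynomial of degree at most $q$. The function $\varphi(u)=\min_Qf$ satisfies
$$0<\varphi(u)=O(u^{qL}). \tag{5}$$

*Optimality conditions.* Replace each $f_i$ by $f_i+a^\top z+c_i$, with $(a,c)\in\mathbb R^{n+k}$. For a linearly independent set $I$ of rows of $A$, parametrize the solutions of $A_Iz=b_I(u)$ as $z=g(u)+By$ with $y\in\mathbb R^N$. Here $B$ is constant with full column rank, $\deg g\le q$, and $g=0$ if $I=\emptyset$.

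A minimizer of the perturbed problem is a local minimizer on the affine hull of its face of $Q$. So for some $I$ and some non-empty $J\subseteq\{1,\dots,k\}$, the perturbed optimal value $t$ satisfies
$$f_i(z)+a^\top z+c_i=t\ \ (i\in J),\qquad B^\top\Big(a+\sum_{i\in J}\omega_i\nabla f_i(z)\Big)=0, \tag{6}$$
where $z=g(u)+By$ and $\sum_{i\in J}\omega_i=1$.

Put $j=|J|$, and regard (6) as $N+j$ equations in the $N+j+1$ complex unknowns $(u,y,\omega,t)$. For fixed unknowns, they are independent linear equations in $(a,c)$. The total solution variety therefore has dimension $n+k+1$. For $(a,c)$ outside a proper algebraic set, the solution set of (6) thus has dimension at most one.

*Counting.* For such $(a,c)$, project the solution set to the $(u,t)$-plane. Let $\Pi_{I,J}(u,t)$ be a squarefree polynomial defining the one-dimensional part of the closure of the image, with $\Pi_{I,J}=1$ if there is none. By Bézout's inequality its total degree is bounded independently of $(a,c)$. We claim that
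$$\deg_u\Pi_{I,J}\le q\Delta. \tag{7}$$

For generic $t$, system (6) has finitely many solutions $(u,y,\omega)$, and at least $\deg_u\Pi_{I,J}$ of them. If $N=n$, the system does not involve $u$, so there are none.

Let $N\le n-1$. Translate $y$ so that no solution has a zero $y$-coordinate, and substitute $y_l=v_l^q$. This multiplies the number of solutions by $q^N$. With respect to $(u,v)\in\mathbb C^{N+1}$ and $\omega\in\mathbb C^{j-1}$, the new system has $j$ equations of bidegree at most $(qd,0)$ and $N$ equations of bidegree at most $(q(d-1),1)$. Hence
$$q^N\deg_u\Pi_{I,J}\le q^{N+1}d^{\,j}(d-1)^{N+1-j}\binom N{j-1}\le q^{N+1}\Delta,$$
which proves (7).

*Passing to the limit.* Let $(a,c)\to0$ along a real sequence that is generic for all $I,J$. Normalize the polynomials $\Pi_{I,J}$ and pass to a subsequence along which each converges. The limits are non-zero and satisfy (7). The perturbed optimal values converge to $\varphi(u)$. So for all but countably many small $u>0$, one of the limits vanishes at $(u,\varphi(u))$.

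Some limit $\Pi$ does so along a sequence $u\to0$. Write $\Pi=t^i\big(\pi(u)+t\,\Pi_1(u,t)\big)$ with $\pi\ne0$ and $\deg\pi\le q\Delta$. Since $\varphi>0$, along this sequence
$$c\,u^{q\Delta}\le|\pi(u)|\le C\varphi(u).$$
This contradicts (5). ∎

## 5 Flat systems

In Sections 5.1 and 5.2 we fix $s\ge2$ and construct $s+1$ quadrics. The vector $\omega\in\mathbb R^s$ will serve as their Lagrange multiplier. Put
$$\rho=\|\omega\|^2,\qquad E=\rho-1,\qquad\omega^*=(0,\dots,0,1).$$
We work with germs of analytic functions at $\omega^*$. A germ is *radial* if it is an analytic function of $E$.

### 5.1 Prescribing a dual function

**Definition 3.** A germ $G$ has *size at most $n$* if $G=b^\top M(\omega)^{-1}b-a$, where $a\in\mathbb R$, $b\in\mathbb R^n$, and $M(\omega)$ is a symmetric $n\times n$ matrix that is affine in $\omega$ and positive definite at $\omega^*$.

Using block diagonal matrices, the size of a non-negative combination is at most the sum of the sizes. Adding a constant does not change the size.

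**Lemma 4.** *Let $W=2^{s^2}$. Every monomial $\omega^\alpha$ of degree $\ell\ge1$ can be written as*
$$\omega^\alpha=b^\top K_\ell(\omega)\cdots K_1(\omega)\,a,$$
*where $a,b\in\mathbb R^W$ are unit vectors and the $W\times W$ matrices $K_i$ are linear in $\omega$ with $K_i^\top K_i=\rho I$.*

*Proof.* Consider first $\omega_j^\ell$. Take anticommuting skew-symmetric matrices $J_i$ ($i\ne j$) of order $2^{s-1}$ with $J_i^2=-I$. Left multiplication by the generators of a Clifford algebra provides them. The matrix $Y=\omega_jI+\sum_{i\ne j}\omega_iJ_i$ satisfies
$$Y^\top Y=YY^\top=\rho I,\qquad Y+Y^\top=2\omega_jI.$$

By the Fejér–Riesz theorem, there is a polynomial vector $V_\ell(\zeta)=\sum_{i=0}^\ell c_i\zeta^i$, with $c_i\in\mathbb R^2$, whose first entry is $((1+\zeta)/2)^\ell$ and whose norm is $1$ on the unit circle. The coefficient of $\zeta^\ell$ in $V_\ell(\zeta)^\top V_\ell(1/\zeta)=1$ shows that $c_0^\top c_\ell=0$.

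Choose an orthogonal matrix $O_\ell$ such that the first entry of $O_\ell^\top c_0$ and the second entry of $O_\ell^\top c_\ell$ vanish. Then $V_\ell=O_\ell\operatorname{diag}(\zeta,1)V_{\ell-1}$, where $V_{\ell-1}$ is a real polynomial vector of degree at most $\ell-1$ and norm $1$ on the circle. Repeating this step ends with a constant unit vector $V_0$. After homogenizing, the first entry of
$$O_\ell\operatorname{diag}(\zeta,\zeta')\cdots O_1\operatorname{diag}(\zeta,\zeta')\,V_0$$
is $((\zeta+\zeta')/2)^\ell$.

Substitute the commuting matrices $Y,Y^\top$ for $\zeta,\zeta'$. This represents $\omega_j^\ell$ by the matrices $K_i=(O_i\otimes I)\operatorname{diag}(Y,Y^\top)$ of order $2^s$, with $a=V_0\otimes\xi$ and $b=(1,0)^\top\otimes\xi$ for any unit vector $\xi$.

For a general monomial, let the representation of each $\omega_j^{\alpha_j}$ act on its own factor of $(\mathbb R^{2^s})^{\otimes s}$. If $\alpha_j=0$, take $a=b$ in that factor. ∎

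**Lemma 5.** *For every integer $\nu\ge2$ there is a radial germ $v$ with $v(\omega^*)=1/4$ and the following property. Let $H=\sum_{i=1}^J\omega^{\alpha_i}B_i$, where the $B_i$ are radial and the monomials have degree at most $\nu$. Then for all small $\delta>0$ there is a germ $G$ of size at most $(s+1+3WJ)\nu$ with*
$$G\equiv Ev+\delta H\pmod{E^\nu}.$$

*Proof.* Choose distinct $\lambda_1,\dots,\lambda_\nu\in(0,1)$ and put $R_i=(1-\lambda_i\rho)^{-1}$. This is the top left entry of the inverse of
$$\begin{pmatrix}1&\sqrt{\lambda_i}\,\omega^\top\\ \sqrt{\lambda_i}\,\omega&I\end{pmatrix},$$
so it has size at most $s+1$. A non-trivial combination of the $R_i$ is a non-zero rational function of $\rho$ whose numerator has degree below $\nu$. Hence the $R_i$ form a basis of the radial germs modulo $E^\nu$.

Define $v$ by $Ev=\gamma\sum_i(R_i-R_i(\omega^*))$, with $\gamma>0$ chosen so that $v(\omega^*)=1/4$. For any radial $R$ and all small $\delta$, the germ $Ev+\delta R$ is congruent to a constant plus a positive combination of the $R_i$. It therefore suffices to prove the following claim and add the resulting germs, each multiplied by $\delta$.

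*Claim. If $\omega^\alpha$ has degree $1\le\ell\le\nu$ and $B$ is radial, then some germ of size at most $3W\nu$ is congruent modulo $E^\nu$ to $\omega^\alpha B$ plus a radial germ.*

Take $a,b,K_1,\dots,K_\ell$ from Lemma 4. Append the pair $K_1,K_1^\top$ to this list $\nu-1$ times, obtaining a list of length $\ell'=\ell+2(\nu-1)$. Let $M$ be the symmetric block tridiagonal matrix, with blocks indexed by $0,\dots,\ell'$, that has diagonal blocks $I$ and block $-K_i/3$ in position $(i,i-1)$. Its order is at most $3W\nu$.

The matrices $U_0=I$ and $U_i=\|\omega\|^{-i}K_i\cdots K_1$ are orthogonal, and $U_{\ell+2i}=U_\ell$ for $0\le i<\nu$. We have $M_{ij}=\Theta_{ij}U_iU_j^\top$, where $\Theta$ is the scalar tridiagonal matrix with diagonal entries $1$ and adjacent entries $-\|\omega\|/3$. Thus $M$ is positive definite near $\omega^*$, and
$$(M^{-1})_{ij}=(\Theta^{-1})_{ij}\,U_iU_j^\top.$$

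Let $\pi_i$ be the leading principal minor of $\Theta$ of order $i$. It satisfies $\pi_0=\pi_1=1$ and $\pi_i=\pi_{i-1}-\rho\,\pi_{i-2}/9$. So $\pi_i$ is a polynomial in $\rho$ of degree at most $i/2$ with constant term $1$. Cramer's rule gives
$$(\Theta^{-1})_{j0}=(\|\omega\|/3)^j\,\pi_{\ell'-j}/\pi_{\ell'+1}.$$

Let $\mathbf b$ have block $a$ in position $0$, block $c_ib$ in position $\ell+2i$ for $0\le i<\nu$, and zeros elsewhere. Then
$$\mathbf b^\top M^{-1}\mathbf b=(\text{a radial germ})+\frac{2\,\omega^\alpha}{\pi_{\ell'+1}}\sum_{i=0}^{\nu-1}\frac{c_i}{3^{\ell+2i}}\;\rho^i\,\pi_{2(\nu-1-i)}.$$
The polynomials $\rho^i\pi_{2(\nu-1-i)}$ have degree below $\nu$ and distinct orders of vanishing at $\rho=0$. They are therefore a basis of the polynomials in $\rho$ of degree below $\nu$. Since $\pi_{\ell'+1}(1)\ne0$, the $c_i$ can be chosen to make the coefficient of $\omega^\alpha$ congruent to $B$ modulo $E^\nu$. ∎

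### 5.2 Quadratic constraints

**Theorem 3.** *For every $k\ge3$ there is a constant $C_k$ such that, for each integer $N\ge2$, some system of $k$ quadratic inequalities in at most $C_kN$ variables is $N^{k-1}$-flat.*

*Proof.* Let $s=k-1$, $\omega'=(\omega_1,\dots,\omega_{s-1})$ and $\beta=1+\omega_s$. Take $v$ from Lemma 5 with $\nu=2N+1$, and put
$$T=E^{2N}+\sum_{j=1}^{s-2}(\omega_{j+1}-\omega_j^N)^2,\qquad\chi=E-\delta\beta\,\omega_{s-1}^N.$$
Apply the lemma to $H_1=-\beta\omega_{s-1}^Nv$ and $H_2=H_1+\omega_{s-1}^N-T$. Each has at most $3s$ terms of the allowed form. For a small $\delta>0$, fixed from now on, we obtain germs $G_i=b_i^\top M_i^{-1}b_i-a_i$ of size at most $(s+1+9Ws)\nu$ with
$$G_1\equiv\chi v,\qquad G_2\equiv\chi v+\delta\omega_{s-1}^N-\delta T\pmod{E^{2N+1}}. \tag{8}$$

*The system.* The variables are $z=(y_1,y_2,t,\sigma)$, where $y_i$ has the same length as $b_i$, $t\in\mathbb R^{s-1}$ and $\sigma\in\mathbb R$. There are at most $C_kN$ of them. Define
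$$\begin{aligned}\mathcal L(z,\omega)={}&y_1^\top M_1(\omega)y_1-2\sigma b_1^\top y_1+a_1\sigma^2\\&+y_2^\top M_2(\omega)y_2-2b_2^\top y_2+a_2\\&-\beta\|t\|^2+2t^\top\omega'+\omega_s-1.\end{aligned}$$
This function is quadratic in $z$ and affine in $\omega$. Let $\Omega\subset\mathbb R^s$ be a simplex with vertices $\omega^{(1)},\dots,\omega^{(k)}$ and with $\omega^*$ in its interior. Set $f_j(z)=\mathcal L(z,\omega^{(j)})$. Then $z$ solves the system exactly when $\mathcal L(z,\cdot)\le0$ on $\Omega$.

For $\omega$ near $\omega^*$, put $\eta_i=M_i^{-1}b_i$ and $\theta=\omega'/\beta$, and write $\|y\|_M^2=y^\top My$. Completing squares gives
$$\mathcal L(z,\omega)=\psi(\omega,\sigma)+\|y_1-\sigma\eta_1\|_{M_1}^2+\|y_2-\eta_2\|_{M_2}^2-\beta\|t-\theta\|^2, \tag{9}$$
where $\psi=E/\beta-\sigma^2G_1-G_2$. By (8),
$$\psi=\chi\cdot\Big(\frac1\beta-(1+\sigma^2)v\Big)+\delta T+E^{2N+1}R(\omega,\sigma) \tag{10}$$
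with $R$ analytic. Let $z^*=(\eta_1(\omega^*),\eta_2(\omega^*),0,1)$.

*The curve.* Put $\omega_j(\tau)=\tau^{N^{j-1}}$ for $j\le s-1$. Since $\partial\chi/\partial\omega_s=2$ at $\omega^*$, the equation $\chi=0$ determines an analytic $\omega_s(\tau)$ with $\omega_s(0)=1$. Along $\omega(\tau)$ we have $E=O(\tau^{N^{s-1}})$. Define
$$\sigma(\tau)=\sqrt{\frac1{\beta v}-1},\qquad z(\tau)=(\sigma\eta_1,\eta_2,\theta,\sigma),$$
with all germs evaluated at $\omega(\tau)$. This curve is analytic, $z(0)=z^*$, and $t_1'(0)=1/2$.

At $(z(\tau),\omega(\tau))$ the three squares in (9) vanish, together with their $\omega$-gradients. Both factors of the first term of (10) vanish, as do all the differences $\omega_{j+1}-\omega_j^N$. Hence $\mathcal L$ and $\nabla_\omega\mathcal L$ are $O(|E|^{2N-1})$ at this point. Because $\mathcal L$ is affine in $\omega$,
$$|f_j(z(\tau))|=O\big(\tau^{(2N-1)N^{s-1}}\big)=O\big(\tau^{N^{k-1}}\big)\qquad(j=1,\dots,k).$$
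In particular, $z^*$ is a solution.

*The solution is isolated.* The map $\omega\mapsto(\theta,\chi)$ has an invertible derivative at $\omega^*$. So for small $t$ there is a point $\bar\omega(t)$ in the interior of $\Omega$, continuous in $t$, with $\theta=t$, $\chi=0$ and $\bar\omega(0)=\omega^*$.

Let $z$ be a solution close to $z^*$, and evaluate (9) and (10) at $\bar\omega(t)$. Since $T\ge E^{2N}$, we obtain
$$0\ge\mathcal L(z,\bar\omega(t))\ge\tfrac\delta2\,T+\|y_1-\sigma\eta_1\|_{M_1}^2+\|y_2-\eta_2\|_{M_2}^2.$$
All terms on the right therefore vanish. From $T=\chi=0$ we get $E=0$, then $\omega_{s-1}=0$, and then $\omega'=0$. Thus $t=0$, $y_1=\sigma\eta_1(\omega^*)$ and $y_2=\eta_2(\omega^*)$.

The affine function $\mathcal L(z,\cdot)$ is non-positive on $\Omega$ and vanishes at an interior point, so it is identically zero. By (9) and (10), its $\omega_s$-derivative at $\omega^*$ is $(1-\sigma^2)/2$. As $\sigma$ is close to $1$, it follows that $\sigma=1$ and $z=z^*$. ∎

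### 5.3 Constraints of higher degree

**Example 1** (One quartic). The classical repeated squaring example [cf. 6, 12]
$$z_n^2+\sum_{i<n}(z_{i+1}-z_i^2)^2\le0$$
is $2^n$-flat, as the curve $z_i=\tau^{2^{i-1}}$ shows.

To lower the degree, we iterate a quadratic map of the sphere. The quartic terms can then be cancelled.

**Proposition 5.** *For every $N\ge2$, there is a $(3/2)^N$-flat system in $3N$ variables consisting of one cubic and one quadratic inequality.*

*Proof.* The map $\Phi(a,b,c)=(2bc,\,2ab,\,a^2+c^2-b^2)$ fixes $(0,0,1)$ and satisfies $\|\Phi(z)\|=\|z\|^2$. With variables $z_i=(a_i,b_i,c_i)$ for $i=1,\dots,N$, put
$$g_i=\|z_i\|^2-1,\qquad\varepsilon_i=\|z_{i+1}-\Phi(z_i)\|,\qquad\Sigma_\varepsilon=\sum_{i<N}\frac{\varepsilon_i^2}{54^i},\qquad\Sigma_g=\sum_{i<N}\frac{g_i^2}{54^i}.$$
Define
$$f_1=g_1+\Sigma_\varepsilon-\Sigma_g+(a_1-b_1)^2+b_N^2,\qquad f_2=-g_1.$$
The terms $\|z_i\|^4$ cancel, so $f_1$ is cubic. Let $z^*$ be the point where every $z_i$ equals $(0,0,1)$.

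Near $z^*$, the identity $g_{i+1}=(\|z_{i+1}\|^2-\|\Phi(z_i)\|^2)+(\|z_i\|^4-1)$ gives $|g_{i+1}|\le3\varepsilon_i+3|g_i|$. Hence $g_{i+1}^2\le18(\varepsilon_i^2+g_i^2)$. Summing yields $\Sigma_g\le g_1^2/54+(\Sigma_\varepsilon+\Sigma_g)/3$, that is, $\Sigma_g\le g_1^2/36+\Sigma_\varepsilon/2$.

A solution near $z^*$ has $0\le g_1\le1$, and so
$$0\ge f_1\ge\tfrac12g_1+\tfrac12\Sigma_\varepsilon+(a_1-b_1)^2+b_N^2.$$
It therefore has $b_N=0$ and lies on the analytic curve
$$z_1=(\tau,\tau,\sqrt{1-2\tau^2}),\qquad z_{i+1}=\Phi(z_i).$$

If $(a_i,b_i)$ vanish to orders $(\alpha,\alpha')$ on this curve, then $(a_{i+1},b_{i+1})$ vanish to orders $(\alpha',\alpha+\alpha')$. The orders of the $b_i$ are thus the Fibonacci numbers $1,2,3,5,\dots$. So $b_N$ has a finite order, which is at least $(3/2)^{N-1}$. This shows that $z^*$ is isolated. Along the curve $f_2=0$ and $f_1=b_N^2$, which gives the stated flatness. ∎

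*Proof of Theorems 1 and 2.* In the first case the nonlinear constraints are at most two quadrics or a single cubic, and Proposition 3 gives $\Lambda_{\mathbf d}(n)\le6$. Proposition 4 gives the upper bounds on $\Lambda_{\mathbf d}(n)$ in the other two cases. Proposition 1 converts these into the upper bounds on $D_{\mathbf d}(n,r)$. In the first case $\deg F(x,h(x))\le3\deg F$, so the polynomial $1+x_1^r$ needs degree at least $r/3$.

In the second case, Theorem 3 with $N=\lfloor(n-1)/C_k\rfloor$ gives an $L$-flat system with $L=\Omega(n^{k-1})$. In the third case, either some $d_j\ge4$, or some $d_j=3$ and another is at least $2$. Then Example 1 or Proposition 5 gives $L=2^{\Omega(n)}$. In both cases we pad the system to exactly $n-1$ variables and take the unused constraints to be the zero polynomial.

This proves the lower bounds in Theorem 2. For large $n$, Proposition 2 gives
$$D_{\mathbf d}(n,r)\ge\max\{L-3,\,(r-1)L\}\ge rL/2,$$
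which proves those in Theorem 1. ∎

## 6 Consequences for polynomial optimization

Let $\lambda^*=\inf_Sp$, with $S$ as in (1). The copositive bound of degree $D$ is
$$\lambda_D=\sup\{\lambda:\ p-\lambda\text{ has a certificate (2) of degree at most }D\}.$$
We always have $\lambda_D\le\lambda^*$. Under a condition on the leading forms, equality at a dimension-free degree is shown in [13, Thm. 6].

**Corollary 1.** *Let $\deg p\le r$ and $\deg h_j\le d_j$.*

1. *If $D\ge2(r+1)\Lambda_{\mathbf d}(n)+r+2d$, then $\lambda_D=\lambda^*$. In particular, $D=13r+18$ suffices for two quadratic constraints or one cubic constraint, together with any number of linear ones.*
2. *For every $k\ge3$ there is $c_k>0$ such that, for all large $n$, some $k$ quadratic constraints define a compact set $S\subset\mathbb R^n_+$ with non-empty interior on which the objective $p=-e^\top x$ has $\lambda^*\ge-1$, while $\lambda_D=-\infty$ for all $D\le c_kn^{k-1}$.*
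3. *With one quartic constraint, or with one cubic and one quadratic constraint, the same failure occurs for all $D\le2^{cn}$, where $c>0$ is an absolute constant.*

*Proof.* For the first statement, apply Proposition 1 to $p-\lambda$ for each $\lambda<\lambda^*$. The other two follow from the first part of Proposition 2 and the flat systems of Section 5. ∎

**Remark 1.** In these compact examples, adding the redundant constraint $1-e^\top x\ge0$ makes every positive polynomial strongly positive, so the small degree of [13] applies again. Thus the explicit bound on $S$ used in [13, Thm. 2] cannot in general be derived from the other constraints at low degree.

**Remark 2.** Unknown denominators of Krivine–Stengle type do not help. Suppose $p(x)\,G(x,h(x))=1+F(x,h(x))$ with $F,G$ copositive. The polynomial $1+F-pG$ vanishes at $(x,h(x))$, and it is at least $1$ at $(x,0)$ when $x\ge0$ and $p(x)\le0$. Under the hypotheses of Lemma 3, the same estimate shows that its degree is at least $L+1$.

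**Remark 3.** For sets not contained in the orthant, the substitution $x=y-z$ with $y,z\ge0$ preserves all degrees and the infimum. The upper bounds therefore hold for such sets with $n$ replaced by $2n$.

## 7 Concluding remarks

For polynomials with a positive infimum, copositive certificates have a dimension-free degree exactly when $\sum_j(d_j-1)\le2$. Beyond this range the strong positivity assumption of [13] cannot simply be removed, even for linear polynomials on compact sets. Removing it costs a factor of order $n^{k-1}$ for $k\ge3$ quadratic constraints, and an exponential factor in the remaining cases. The hard instances are necessarily non-generic.

We have not determined the base of the exponential or the best dependence of the constants on $k$. The exponents $5$ and $6$ in Proposition 3 are not claimed to be optimal. Positive polynomials with infimum zero are not covered by Theorem 1.
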